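# Consistent Detection of the Number of Signals: An Elementary Proof for the Kritchman–Nadler Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kritchman and Nadler estimate the number of signals in white noise of unknown variance by testing the sample eigenvalues one at a time against Tracy–Widom thresholds. Their main theorem concerns a fixed array with more sensors than signals and $n$ i.i.d. observations. It states that the estimate is correct with probability tending to one if the Tracy–Widom quantiles $s_n$ satisfy $s_n\to\infty$ and $s_n/\sqrt n\to0$. We give a short proof that uses no random matrix theory, Gaussian concentration, or central limit theorem. It rests on the sum and product of the roots of a quadratic, and on the variance of a sample mean. It covers real and complex data, signals with only two moments, and the iterative noise estimator of the original algorithm. The noise needs a finite fourth moment but need not be Gaussian.**

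***Index Terms*—Consistency, noise estimation, number of signals, sequential tests, Weyl's inequality.**

## I. Introduction

Many array processing methods take the number of sources as an input, so this number must first be estimated from the data. The classical estimators minimize an information criterion [11], [12]. Kritchman and Nadler [7], [8] proposed the *RMT estimator*, which instead compares each sample eigenvalue with a threshold from random matrix theory (RMT), scaled by a bias-corrected estimate of the noise variance.

The main theorem proved in [8], Theorem 5 there, states that for a fixed array this estimator is consistent when the significance level decreases slowly to zero. Its companion, Theorem 4, states that at a fixed level all signals are eventually detected. The published consistency proof relies on a tail bound for the norm of a Gaussian matrix, and on an error rate for the noise estimator that is asserted without proof.

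This raises two questions: 1) Does consistency depend on any fact about Gaussian matrices? 2) Can the noise estimator, which is defined by a nonlinear iteration, be controlled without analyzing that iteration?

We show that the answers are no and yes. A deterministic inequality traps every iterate of the noise estimator just above the mean of the remaining eigenvalues. Overestimation therefore requires the noise eigenvalues to be spread apart, and a second moment bound shows that this is unlikely. Both theorems follow, with no added assumptions.

Section II gives the model and discusses earlier proofs. Section III recalls the estimator and bounds its noise estimate. Section IV states the consistency results, and Section V concludes. The Appendix contains all proofs.

## II. Signal Model, Preliminaries and Earlier Proofs

*Notation:* Bold letters denote vectors and matrices, $^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The $j$th largest eigenvalue of a Hermitian matrix $\mathbf B$ is $\ell_j(\mathbf B)$. We abbreviate "with probability one" by w.p.1. All limits are as $n\to\infty$ with the model fixed, and implied constants may depend on the model.

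### A. Problem Formulation

An array of $p$ sensors receives $K$ signals, where $0\le K<p$. The real or complex observations are

$$\mathbf x_i=\mathbf y_i+\sigma\mathbf w_i,\qquad \mathbf y_i=\mathbf A\mathbf u_i,\qquad i=1,2,\dots \tag{1}$$

The $p\times K$ matrix $\mathbf A$ has rank $K$, and $\sigma>0$. Both are unknown. The pairs $(\mathbf u_i,\mathbf w_i)$ are i.i.d. The signal vector $\mathbf u_i$ has mean zero and a finite, nonsingular covariance matrix. The noise $\mathbf w_i$ is independent of $\mathbf u_i$ and satisfies

$$\mathbb E\,\mathbf w_i=\mathbf 0,\qquad \mathbb E\,\mathbf w_i\mathbf w_i^H=\mathbf I_p,\qquad \mathbb E\|\mathbf w_i\|^4<\infty. \tag{2}$$

The model of [8] is the case of Gaussian noise. The condition $K<p$ is implicit there, since the algorithm never reports more than $p-1$ signals.

The covariance matrix $\boldsymbol\Sigma$ of $\mathbf x_i$ has eigenvalues $\sigma^2+\lambda_j$, where

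$$\lambda_1\ge\dots\ge\lambda_K>0=\lambda_{K+1}=\dots=\lambda_p .$$

We write $\mathbf S_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^H$ and $\ell_j=\ell_j(\mathbf S_n)$. The task is to recover $K$ from $\ell_1,\dots,\ell_p$.

### B. Mathematical Preliminaries

Besides the strong law of large numbers and Chebyshev's inequality, the main proof uses only Weyl's inequality [5, Sec. 4.3]. For Hermitian $p\times p$ matrices $\mathbf B$ and $\mathbf C$, and for every $j$,

$$|\ell_j(\mathbf B)-\ell_j(\mathbf C)|\le\|\mathbf B-\mathbf C\|. \tag{3}$$

This follows from the min–max formula, because the two quadratic forms differ by at most $\|\mathbf B-\mathbf C\|$ on unit vectors.

### C. Previous Work

In [8], underestimation is excluded by the law of large numbers, and we keep that argument. The harder half is overestimation. There, $\ell_{K+1}$ is bounded through Cauchy interlacing by the largest eigenvalue of a Wishart matrix. The noise estimate is taken to have relative error $O_P(n^{-1/2})$, and an auxiliary sequence is used to replace the random threshold by a deterministic one. A Gaussian tail bound derived from Gordon's inequality then finishes the proof. The argument below needs none of these four steps.

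For related estimators, the standard route is to obtain a convergence rate for the estimated matrix and transfer it to the eigenvalues. Examples include the eigenvalue asymptotics of Eaton and Tyler [2], the sequential tests of Robin and Smith [10] and of Nordhausen, Oja and Tyler [9], and the almost sure results of Zhao, Krishnaiah and Bai [12]. In its shortest form this route is one application of Weyl's inequality, as in [6, Theorem 4].

That route does not give the full theorem of [8]. The rate $\mathbf S_n-\boldsymbol\Sigma=O_P(n^{-1/2})$ calls for fourth moments of the signals, which are not assumed, and the iterative noise estimator is left untreated. We retain Weyl's inequality, but compare $\mathbf S_n$ with a matrix built from the *empirical* signal covariance. The underlying split into signal, cross and noise terms is familiar from factor analysis; see, e.g., [1]. The contribution here is to combine these standard devices with Lemma 1 below into a complete elementary proof.

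## III. The Kritchman–Nadler Estimator

### A. The Sequence of Tests

Let $n\ge p$, and let $s_n$ be the upper $\alpha_n$-quantile of the Tracy–Widom law, where $\alpha_n$ is the significance level. For our purposes $s_n$ is simply a deterministic real sequence. For $k=1,\dots,p-1$, test $k$ *passes* if

$$\ell_k\ge\theta_{n,k}\,\hat\sigma^2(k),\qquad \theta_{n,k}=\mu_{n,p-k}+s_n\,\xi_{n,p-k}, \tag{4}$$

with $\hat\sigma^2(k)$ defined in Section III-B. The estimate $\hat K_n$ is the number of tests passed before the first failure, or $p-1$ if none fails.

The constants $\mu_{n,q}$ and $\xi_{n,q}$ come from the respective expressions

$$\frac{(\sqrt a+\sqrt b)^2}{n},\qquad \frac{\sqrt a+\sqrt b}{n}\left(\frac1{\sqrt a}+\frac1{\sqrt b}\right)^{1/3}.$$

For real data they are the values at $(a,b)=(n-\frac12,q-\frac12)$. For complex data they are weighted harmonic means, with positive weights, of the values at $(n-\frac12,q+\frac12)$ and $(n+\frac12,q-\frac12)$; see [3, Theorem 2].

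In both cases, for fixed $q\ge1$, we have $\mu_{n,q}=1+O(n^{-1/2})$, and $\sqrt n\,\xi_{n,q}$ stays between two positive constants. Hence there is a constant $\gamma>0$ such that

$$\begin{aligned} s_n/\sqrt n\to0\ &\Longrightarrow\ \theta_{n,k}\to1,\\ s_n\to\infty\ &\Longrightarrow\ \theta_{n,k}-1\ge\gamma s_n/\sqrt n\quad\text{for all large } n. \end{aligned}\tag{5}$$

No other property of the thresholds is used.

### B. Noise Estimation

Fix $k$, and put

$$c=\frac{p-k}{n},\qquad \bar\ell_k=\frac1{p-k}\sum_{j>k}\ell_j .$$

Call $v$ *admissible* if $0\le v\le\ell_k/(1+\sqrt c)^2$. For admissible $v$ and $j\le k$, let $\rho_j(v)$ be the larger root of

$$\rho^2-(\ell_j+v-cv)\rho+\ell_jv=0. \tag{6}$$

The roots are real, since $\ell_j+v-cv-2\sqrt{\ell_jv}=(\sqrt{\ell_j}-\sqrt v)^2-cv\ge0$. Define

$$F(v)=\bar\ell_k+\frac1{p-k}\sum_{j\le k}\bigl(\ell_j-\rho_j(v)\bigr). \tag{7}$$

The procedure of [8, Sec. III-C] seeks a solution of $v=F(v)$ by iterating $F$ from $v=\bar\ell_k$. If an iterate is not admissible, the procedure stops and returns it. We allow $\hat\sigma^2(k)$ to be the starting value, any iterate, or the limit of the iterates, so every stopping rule is covered.

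*Lemma 1:* For every sample and every $1\le k\le p-1$,

$$\bar\ell_k\ \le\ \hat\sigma^2(k)\ \le\ \bar\ell_k+\frac{\operatorname{Tr}\mathbf S_n}{\sqrt n}. \tag{8}$$

The lower bound is already implicit in [8]. The upper bound removes any need to study the convergence of the iteration.

## IV. Consistency of the Estimator

With only two moments, the signal eigenvalues may converge slowly. The noise eigenvalues nevertheless converge at the rate $n^{-1/2}$, because fluctuations of the empirical signal covariance cannot raise its rank above $K$.

*Lemma 2:* Under (1) and (2), let $\Delta_n=\max_{j>K}|\ell_j-\sigma^2|$. There is a finite constant $V$, independent of $n$, such that $\mathbb E\,\Delta_n^2\le V/n$.

The two lemmas give the main result.

*Theorem 1:* Assume (1) and (2), with $p$ fixed and $0\le K<p$.

(a) If $s_n/\sqrt n\to0$, then w.p.1, $\hat K_n\ge K$ for all large $n$.

(b) If $s_n\to\infty$, then $\Pr\{\hat K_n>K\}=O(s_n^{-2}+n^{-1})$.

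In particular, if $s_n\to\infty$ and $s_n/\sqrt n\to0$, then

$$\lim_{n\to\infty}\Pr\{\hat K_n=K\}=1. \tag{9}$$

For Gaussian noise, (9) is Theorem 5 of [8], and part (a) with constant $s_n$ is Theorem 4 of [8].

Property (9) is called strong consistency in [8]. Almost sure convergence also follows if $s_n$ grows slightly faster. As in [12], the extra ingredient is the law of the iterated logarithm.

*Corollary 1:* In the setting of Theorem 1, suppose that $s_n/\sqrt{\log\log n}\to\infty$ and $s_n/\sqrt n\to0$. Then w.p.1, $\hat K_n=K$ for all large $n$.

## V. Conclusion

For a fixed array, the RMT estimator is consistent because its relative threshold $\theta_{n,k}-1$ lies between two scales. It is much larger than the spread of the noise eigenvalues, which is $O_P(n^{-1/2})$, and much smaller than the fixed signal strengths. The bias correction of the noise estimate is nonnegative and tends to zero, so it disturbs neither comparison.

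The Tracy–Widom law remains the tool for calibrating the false alarm rate, and the bound in Theorem 1(b) is not intended to be sharp. The regime in which $p$ grows with $n$ lies outside both the original consistency theorem and the present proof.

## Appendix

*Proof of Lemma 1:* Let $v$ be admissible and $j\le k$, so that $0\le v\le\ell_j$. Substituting $\rho=\ell_j-d$ in (6) gives

$$d^2-(\ell_j-v+cv)\,d+cv\ell_j=0 .$$

The two real roots have nonnegative sum and product, so both are nonnegative. The smaller one is $\ell_j-\rho_j(v)$, and its square is at most the product $cv\ell_j\le c\ell_j^2$. By (7),

$$0\le F(v)-\bar\ell_k\le\frac{\sqrt c}{p-k}\sum_{j\le k}\ell_j\le\frac{\operatorname{Tr}\mathbf S_n}{\sqrt n}.$$

Thus the closed interval in (8) contains $\bar\ell_k$ and every value of $F$. It therefore contains $\hat\sigma^2(k)$. □

*Proof of Lemma 2:* Let

$$\mathbf M_n=\sigma^2\mathbf I_p+\frac1n\sum_{i=1}^n\mathbf y_i\mathbf y_i^H .$$

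The sum is positive semidefinite of rank at most $K$, so $\ell_j(\mathbf M_n)=\sigma^2$ for every $j>K$. By (3),

$$\Delta_n\le\|\mathbf S_n-\mathbf M_n\|=\Bigl\|\frac1n\sum_{i=1}^n\mathbf Z_i\Bigr\|, \tag{10}$$

where

$$\mathbf Z_i=\sigma(\mathbf y_i\mathbf w_i^H+\mathbf w_i\mathbf y_i^H)+\sigma^2(\mathbf w_i\mathbf w_i^H-\mathbf I_p).$$

The $\mathbf Z_i$ are i.i.d. with mean zero. Moreover, $V=\mathbb E\|\mathbf Z_1\|^2$ is finite, because $\mathbb E\|\mathbf w_1\|^4<\infty$ and, by independence, $\mathbb E\|\mathbf y_1\mathbf w_1^H\|^2=p\,\mathbb E\|\mathbf y_1\|^2<\infty$. Summing the variances of the entries shows that the right side of (10) has mean square $V/n$. □

*Proof of Theorem 1:* (a) By the strong law, $\mathbf S_n\to\boldsymbol\Sigma$ w.p.1. On this event, (3) gives $\ell_j\to\sigma^2+\lambda_j$ for all $j$, and Lemma 1 gives $\hat\sigma^2(k)-\bar\ell_k\to0$. Also $\theta_{n,k}\to1$ by (5). Hence, for each $k\le K$,

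$$\ell_k-\theta_{n,k}\hat\sigma^2(k)\ \to\ \frac1{p-k}\sum_{j>k}(\lambda_k-\lambda_j).$$

The limit is positive, since all terms are nonnegative and the term $j=p$ equals $\lambda_k>0$. So the first $K$ tests pass for all large $n$.

(b) If $K=p-1$, overestimation is impossible. Otherwise put $\theta=\theta_{n,K+1}$, and take $n$ so large that $\theta-1\ge\gamma s_n/\sqrt n>0$, as (5) allows. If $\hat K_n>K$, then test $K+1$ passes, and Lemma 1 gives

$$\sigma^2+\Delta_n\ \ge\ \ell_{K+1}\ \ge\ \theta\,\bar\ell_{K+1}\ \ge\ \theta(\sigma^2-\Delta_n).$$

Therefore

$$\hat K_n>K\ \Longrightarrow\ \Delta_n\ge\sigma^2\,\frac{\theta-1}{\theta+1}. \tag{11}$$

By Chebyshev's inequality and Lemma 2,

$$\Pr\{\hat K_n>K\}\le\frac{V}{n\sigma^4}\Bigl(1+\frac2{\theta-1}\Bigr)^2\le\frac V{\sigma^4}\Bigl(\frac1{\sqrt n}+\frac2{\gamma s_n}\Bigr)^2 .$$

This proves (b). Parts (a) and (b) together give (9). □

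*Proof of Corollary 1:* By Theorem 1(a), it suffices to exclude overestimation, and we may assume $K<p-1$. The Hartman–Wintner theorem [4] implies that the average of $n$ i.i.d. centered real variables of finite variance is $O(\sqrt{\log\log n/n})$ w.p.1. Apply it to the real and imaginary parts of the entries of $\mathbf Z_i$. Then (10) gives $\Delta_n=o(s_n/\sqrt n)$ w.p.1.

By (5), the lower bound in (11) is at least $\sigma^2\gamma s_n/(3\sqrt n)$ for large $n$. Hence w.p.1, $\hat K_n>K$ for only finitely many $n$. □
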